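\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\head}[1]{\paragraph{\textbf{\textsf{#1}}}}

\title{Near-Optimal Quantum Algorithms for Gibbs Expectation\\ under Weak Poincar\'e Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

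\begin{document}
\maketitle

\begin{abstract}
We study the query complexity of estimating the mean of a bounded Lipschitz observable under a Gibbs distribution on $\R^d$ that need not have a spectral gap. The potential is $L$-smooth, the distribution satisfies a weak Poincar\'e inequality with an arbitrary rate function $\alpha$, and a classical warm-start sampler can be run in superposition. For error $\epsilon$, the quantum and classical complexities are
\[
\epsilon^{-1}\sup_{\epsilon\le s\le1}\sqrt s\,\alpha(s)
\qquad\text{and}\qquad
\epsilon^{-2}\sup_{\epsilon\le s\le 1}s\,\alpha(s).
\]
The upper bounds hold up to a factor $Ld$ and logarithms. The lower bounds hold with $d$ and $L$ polylogarithmic in $\alpha(\epsilon)/\epsilon$. Both allow a constant rescaling of $\epsilon$. For the class with the Student-$t$ rate $\alpha(s)=s^{-2/\nu}$, and algorithms polynomial in $d$ and $L$, the quantum speedup is therefore quadratic exactly when $\nu\ge4$. On this class, unbiased quantum estimators with polynomial variance and expected cost exist for $\nu>4/3$ and do not exist for $\nu<4/3$. Our algorithm rests on a new mean estimator for multistage random processes, which charges each stage only for the standard deviation of the conditional mean at that stage. It gives multilevel savings without any coupling of trajectories.
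\end{abstract}

\tableofcontents

\section{Introduction}

Quantum mean estimation reduces the cost of Monte Carlo integration from $\sigma^2/\epsilon^2$ samples to $\sigma/\epsilon$ \cite{Mon15,KO}. In statistics and statistical physics, however, a sample is usually the end point of a long stochastic process. The useful question is then how many steps of that process a quantum computer needs.

Two lines of work address this question. The first uses quantum walks or singular value transformation. It can gain a square root in the relaxation time, but it needs a coherent state close to the target, or an annealing path that prepares one \cite{Mon15,CLLWZ,LDCL}. The second simulates trajectories and reduces the variance by coupling them, as in quantum-accelerated multilevel Monte Carlo (QA-MLMC) \cite{An}. Multilevel methods also give quantum speedups for nested expectations of constant depth \cite{BHSW,SWB}.

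Li and Liu \cite{LL} applied QA-MLMC to Gibbs expectations. They obtained unbiased estimators of cost $\tO(\epsilon^{-1})$ for dissipative potentials with Lipschitz gradient and Hessian. They also treated isotropic heavy-tailed targets that a radial change of variables makes dissipative, and they asked for broader heavy-tailed classes on which the quantum speedup is preserved. The difficulty with heavy tails is that the dynamics converges only polynomially. We determine how much of the speedup survives when the convergence rate is all that is known.

\head{Main Task}
Let $\pi\propto e^{-f}$ on $\R^d$, where $\nabla f$ is $L$-Lipschitz. The task is to estimate $\E_\pi[\varphi]$ within $\epsilon$, with probability at least $2/3$, for a known Lipschitz function $\varphi:\R^d\to[0,1]$. The algorithm may query $\nabla f$ and a sampler whose law is at most $M\pi$. We assume the weak Poincar\'e inequality of R\"ockner and Wang \cite{RW}:
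\begin{equation}\label{eq:wpi}
\Var_\pi(g)\le\alpha(s)\,\E_\pi\|\nabla g\|^2+s\,\osc(g)^2,\qquad 0<s\le1 .
\end{equation}
Every such $\pi$ satisfies \eqref{eq:wpi} for some $\alpha$ \cite{RW}. A constant $\alpha$ is an ordinary Poincar\'e constant. Student's $t$-distribution with $\nu$ degrees of freedom has $\alpha(s)=\cO_\nu(d\,s^{-2/\nu})$ \cite[Proposition 7]{MFHBE}. The answer is expressed through
\[
\mathsf Q_\alpha(\epsilon)=\frac1\epsilon\sup_{\epsilon\le s\le1}\sqrt s\,\alpha(s),
\qquad
\mathsf R_\alpha(\epsilon)=\frac1{\epsilon^2}\sup_{\epsilon\le s\le1}s\,\alpha(s).
\]
Informally, \eqref{eq:wpi} permits a region of mass $s$ that takes time $\alpha(s)$ to explore. Measuring its mass takes $s/\epsilon^2$ classical trials or $\sqrt s/\epsilon$ quantum trials. We prove that no algorithm can shorten these trials, and that one quantum algorithm handles all scales $s$ at once.

\head{Contributions}
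\begin{itemize}
\item \textbf{Multilevel estimation without couplings.}
\begin{theorem*}[Informal of Theorem~\ref{thm:mean}]
Let $Y$ be the output of a $T$-stage random process, with $\E Y\in[0,1]$. Suppose that the conditional mean of $Y$ after stage $t$ has standard deviation at most a known $\sigma_t$. Then $\E Y$ can be estimated within $\epsilon$ using $\cO(T\log^2(1/\epsilon)+\epsilon^{-1}\sum_t\sigma_t)$ coherent executions of a single stage.
\end{theorem*}
Treating the process as one black box costs about $T\sigma_T/\epsilon$ stages. A process that forgets its past has $\sigma_t\ll\sigma_T$ for most $t$.

\item \textbf{Matching upper and lower bounds for every rate.}
\begin{theorem*}[Informal of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
With a $2$-warm sampler, the main task can be solved with $\tO(Ld\,\mathsf Q_\alpha(\epsilon/16))$ quantum queries or $\tO(Ld\,\mathsf R_\alpha(\epsilon/16))$ classical queries. For some $d$ and $L$ polylogarithmic in $\alpha(\epsilon)/\epsilon$, it requires $\Omega(\mathsf Q_\alpha(C\epsilon))$ quantum queries and $\Omega(\mathsf R_\alpha(C\epsilon))$ classical queries.
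\end{theorem*}

\item \textbf{Thresholds for heavy-tailed rates.}
\begin{theorem*}[Informal of Corollaries~\ref{cor:poly} and~\ref{cor:unbiased}]
Let $\alpha(s)=s^{-2/\nu}$ and $M=2$, and consider algorithms polynomial in $d$ and $L$. The quantum speedup is quadratic if and only if $\nu\ge4$. Unbiased quantum estimators with polynomial variance and expected cost exist if $\nu>4/3$, and do not exist if $\nu<4/3$. Classical ones do not exist if $\nu<2$.
\end{theorem*}
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Method & $\nu\ge4$ & $2\le\nu<4$ & $\nu<2$\\
\midrule
Optimal classical (this work) & $2$ & $2$ & $1+2/\nu$\\
Mean estimation \cite{KO} on the end point & $1+2/\nu$ & $1+2/\nu$ & $1+2/\nu$\\
Mean estimation \cite{KO} on a time average & $1+1/\nu$ & $1+1/\nu$ & $1/2+2/\nu$\\
Optimal quantum (this work) & $1$ & $1/2+2/\nu$ & $1/2+2/\nu$\\
\bottomrule
\end{tabular}
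\caption{Exponents of $1/\epsilon$ for $\alpha(s)=s^{-2/\nu}$, among algorithms polynomial in $d$ and $L$. The middle rows apply \cite{KO} to the chain of Section~\ref{sec:upper}.}
\end{table}

\begin{remark}[Comparison with transformation methods]
The lower bounds concern the whole class with a given rate. They do not say that Student's distribution itself is hard, and they are consistent with the algorithm of \cite{LL} for that distribution. They show that for $\nu<4$, any method of cost $\mathrm{poly}(d,L)\,\tO(\epsilon^{-1})$ needs an assumption beyond smoothness, the rate and a classical warm start.
\end{remark}

\head{Techniques}
\begin{itemize}
\item \textbf{A walk on the tree of histories.} We use the tree walk of Belovs \cite{Bel} and Montanaro \cite{Mon18}, with depth-dependent weights as in \cite{Jef}, and put the phases of Kothari and O'Donnell \cite{KO} on its leaves. The new observation is that the Doob martingale of $Y$ gives an exact identity for this walk, which locates its eigenphase.

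\item \textbf{From a finite graph to a forest.} The hard potentials encode graphs with random vertex names, as in \cite{CCDFGS}. A variant of Zhandry's compressed oracle \cite{Zha} lets an algorithm run on graphs of any size. Polynomial interpolation in the inverse size, in the manner of \cite{AS,ACL,CGTV}, then replaces the graph by a forest. Compressed oracles were recently used for a different problem on such graphs, pathfinding in welded trees \cite{CCCGMP}.

\item \textbf{A delayed adversary argument.} We couple two hidden Markov fields on the forest. The progress measure of Ambainis \cite{Amb} is modified by a weight that decreases slowly along paths where the fields disagree. This makes the exploration time multiply the cost of counting.
\end{itemize}

\head{Open questions}
We do not determine the optimal dependence on $d$, or whether polynomial unbiased estimation is possible at $\nu=4/3$. It would also be useful to know which geometric conditions on the tails lower the threshold $\nu=4$.

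\head{Structure}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:mean} gives the mean estimator. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:heavy} treats heavy-tailed rates and unbiased estimation, and Section~\ref{sec:summary} concludes. The appendices prove two technical lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\osc(g)=\sup g-\inf g$ and $\sd=\sqrt{\Var}$, and $\avg$ denotes a uniform average. The letter $C$ denotes universal constants that may change from line to line. The notation $\tO$ hides powers of the logarithms of $d$, $L$, $M$, $1/\epsilon$ and the displayed bound.

\subsection{Preparatory Concepts}
\begin{definition}
Let $L,M\ge1$, and let $\alpha:(0,1]\to[1,\infty)$ be nonincreasing. An instance of the class $\mathcal C(d,L,\alpha,M)$ consists of a potential $f$ on $\R^d$ and a sampler, such that:
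\begin{itemize}
\item $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz;
\item $\pi\propto e^{-f}$ is a probability measure satisfying \eqref{eq:wpi} for all bounded smooth $g$ with bounded gradient;
\item the sampler is $M$-warm, meaning that its law $\rho$ satisfies $\rho\le M\pi$.
\end{itemize}
Algorithms know the parameters of the class.
\end{definition}

\subsection{Oracles in Quantum Algorithms}
The gradient oracle maps $\ket x\ket z$ to $\ket x\ket{z\oplus\nabla f(x)}$. The sampler is a black-box function $R$ of a uniform seed from a known finite set, and its oracle maps $\ket\omega\ket z$ to $\ket\omega\ket{z\oplus R(\omega)}$. This is the access provided by a classical sampling circuit. The seed stays entangled with the sample, so the oracle does not directly supply the coherent state $\sum_x\sqrt{\rho(x)}\ket x$.

Each call counts as one query. Registers are finite, and the algorithm chooses their precision at no cost. For the sampler, precision means the L\'evy--Prokhorov distance of its output from $\rho$. Our algorithms use only these two oracles. Our lower bounds hold at every precision and also allow queries to $f$.

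\section{Quantum Mean Estimation for Multistage Processes}\label{sec:mean}

A \emph{$T$-stage process} has independent seeds $\omega_1,\dots,\omega_T$, with known laws $p_t$ on finite sets, and states $X_t=F_t(X_{t-1},\omega_t)$. The state $X_0$ is fixed, and the output $Y=X_T$ is real. A \emph{stage call} applies $\ket{t,x,\omega,z}\mapsto\ket{t,x,\omega,z\oplus F_t(x,\omega)}$. Put
\[
\mu=\E Y,\qquad Y_t=\E[Y\mid\omega_1,\dots,\omega_t].
\]

\begin{theorem}[Multistage mean estimation]\label{thm:mean}
Suppose that $\mu\in[0,1]$ and that numbers $\sigma_t\ge\sd(Y_t)$ are known. For $0<\epsilon\le1/2$, a quantum algorithm estimates $\mu$ within $\epsilon$, with probability at least $2/3$, using
\[
\cO\Big(T\log^2\frac1\epsilon+\frac1\epsilon\sum_{t=1}^T\sigma_t\Big)
\]
stage calls.
\end{theorem}

\begin{proof}
Suppose that we know $\theta$ with $|\mu-\theta|\le\delta$. We show how to halve the error. Set
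\[
w_t=20(\sigma_t+\delta)\quad(1\le t\le T),\qquad w_0=0,\qquad W=\sum_tw_t,\qquad \lambda=\frac{\mu-\theta}W .
\]

\emph{The walk.} A node of depth $t$ is a history $v=(\omega_1,\dots,\omega_t)$, and $p(v)$ is its probability. The Hilbert space has a basis vector $\ket v$ for each node of depth $1,\dots,T$. This vector stores $t$, the seeds and the states $X_1,\dots,X_t$. Define
\[
\psi=\sum_{t=1}^T\sum_{|v|=t}\sqrt{w_tp(v)}\,\ket v,\qquad \|\psi\|^2=W .
\]
The \emph{star} of a node $u$ is the span of $\ket u$ and its children, with $\ket u$ omitted at the root. Let $\psi_u$ be the projection of $\psi$ on this star. If $|u|<T$, let $U_u$ be the reflection of the star that fixes $\psi_u$ and negates its orthogonal complement. If $|u|=T$, let $U_u$ be the phase
\[
\frac{w_T+i(Y(u)-\theta)}{w_T-i(Y(u)-\theta)} .
\]
The stars with $T-|u|$ even partition the basis, and so do those with $T-|u|$ odd. Let $U_{\rm even}$ and $U_{\rm odd}$ be the corresponding direct sums, and put $U=U_{\rm odd}U_{\rm even}$.

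The state $\psi/\sqrt W$ can be prepared with $T$ stage calls. Each factor of $U$ takes two calls. The first erases the last state of every child in a star. After this, $\psi_u$ is proportional to $\sqrt{w_t}\ket u+\sum_\omega\sqrt{w_{t+1}p_{t+1}(\omega)}\ket{u,\omega}$, where $t=|u|$, so the reflection needs no oracle. The second call restores the erased state.

\emph{An exact identity.} Put $a_0=0$. For $0\le t<T$, let $a_{t+1}=a_t+\lambda(w_t+w_{t+1})$ if $T-t$ is even, and $a_{t+1}=a_t$ otherwise. Then $a_T=\lambda(W-w_T)$ and $|a_t|\le\delta$. Define
\[
\xi=\sum_{t=1}^T(-1)^{T-t}\sum_{|v|=t}\sqrt{p(v)/w_t}\,\big(Y_t(v)-\mu+a_t\big)\ket v .
\]
Its norm satisfies
\begin{equation}\label{eq:xi}
\|\xi\|^2=\sum_t\frac{\Var(Y_t)+a_t^2}{w_t}\le\frac W{400}.
\end{equation}
Let $u$ have depth $t<T$. Since $(Y_t)$ is a martingale,
\[
\langle\psi_u,\xi\rangle=(-1)^{T-t}p(u)(a_t-a_{t+1}),\qquad \|\psi_u\|^2=p(u)(w_t+w_{t+1}).
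\]
These formulas include the root, because $Y_0-\mu+a_0=0$.

On odd stars $\xi\perp\psi_u$, so $U_{\rm odd}\psi=\psi$ and $U_{\rm odd}\xi=-\xi$. On even stars that are not leaves, $b=\xi+\lambda\psi$ is orthogonal to $\psi_u$. At a leaf, $b(u)=\psi(u)(Y(u)-\theta)/w_T$. Hence $U_{\rm even}(\psi-ib)=\psi+ib$, and
\[
U\big((1-i\lambda)\psi-i\xi\big)=(1+i\lambda)\psi-i\xi .
\]
Let $\psi^\phi$ and $\xi^\phi$ be the components in the eigenspace of $U$ with eigenvalue $e^{2i\phi}$, where $\phi\in(-\pi/2,\pi/2]$. The last identity becomes
\begin{equation}\label{eq:spec}
(\sin\phi-\lambda\cos\phi)\,\psi^\phi=i\sin\phi\;\xi^\phi .
\end{equation}

\emph{Reading off the mean.} Call $\phi$ bad if $|\sin\phi-\lambda\cos\phi|>|\sin\phi|/5$. For bad $\phi$, \eqref{eq:spec} gives $\|\psi^\phi\|\le5\|\xi^\phi\|$. By \eqref{eq:xi}, the bad phases have total probability at most $1/16$ in $\psi/\sqrt W$. Every other phase satisfies $|\tan\phi-\lambda|\le|\lambda|/4$, so
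\[
|\theta+W\tan\phi-\mu|\le\delta/4 .
\]
Since $|\lambda|\le1/20$, the derivative of $\tan$ is below $2$ near these phases. Apply phase estimation to $U$ on $\psi/\sqrt W$, with accuracy $\delta/(8W)$ in $\phi$ and failure probability $0.1$. With probability at least $0.8$, the result $\hat\phi$ gives an estimate $\theta+W\tan\hat\phi$ within $\delta/2$ of $\mu$. The cost is $\cO(T+W/\delta)=\cO(T+\delta^{-1}\sum_t\sigma_t)$.

\emph{Iteration.} Start from $\theta=0$, and use $\delta=2^{-j}$ in round $j=0,\dots,J-1$, where $J=\lceil\log_2(1/\epsilon)\rceil$. In round $j$, take the median of $\cO(J-j)$ runs, so that the round fails with probability at most $4^{-(J-j)}$. The failure probabilities sum to at most $1/3$. The costs sum to $\cO(TJ^2+2^J\sum_t\sigma_t)$.
\end{proof}

\begin{remark}[Approximate processes]\label{rem:approx}
Suppose that two processes are coupled stage by stage, with independent pairs of seeds, and that their outputs satisfy $\|Y-Y'\|_{L^2}\le\eta$. One of them may have continuous seeds. Conditional expectation is a contraction, so $\sd(Y'_t)\le\sd(Y_t)+\eta$. An approximation with $\eta=\cO(\epsilon)$ thus adds only $\cO(T)$ to the cost.
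\end{remark}

\begin{remark}[Relation to QA-MLMC]\label{rem:chain}
Let $P$ be any Markov kernel with stationary law $\pi$, and start the chain from $\rho\le M\pi$. If $Y$ is $\varphi$ of the final state, its conditional mean $n$ steps before the end is $P^n\varphi$ of the current state. This has variance at most $M\Var_\pi(P^n\varphi)$. The coefficient of $1/\epsilon$ in Theorem~\ref{thm:mean} is therefore at most $\sqrt M\sum_n\sd_\pi(P^n\varphi)$, or the sum of any known bounds on these terms. Grouped dyadically, this is the cost that QA-MLMC would have with levels of cost $2^j$ and standard deviation $\sd_\pi(P^{2^j}\varphi)$. No coupling with these variances has to be constructed.
\end{remark}

\section{Quantum Algorithms for Gibbs Expectation without a Spectral Gap}\label{sec:upper}

\subsection{The Proximal Sampler}
We use the proximal sampler \cite{LST,CCSW} with step size $h=1/(2Ld)$. From a state $x$, it draws $y\sim\mathcal N(x,hI)$. It then draws the next state $x'$ from the density proportional to $\exp(-f(x')-\|x'-y\|^2/2h)$. This is a two-block Gibbs sampler, so its kernel $P$ is reversible with respect to $\pi$.

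\begin{lemma}\label{lem:decay}
If $\pi$ satisfies \eqref{eq:wpi}, then for every bounded measurable $g$ and every $s\in(0,1]$,
\[
\Var_\pi(P^ng)\le\big(s+e^{-nh/(2\alpha(s))}\big)\osc(g)^2 .
\]
\end{lemma}

\begin{proof}
Let $u(y)=\E[g(x')\mid y]$, and let $\zeta$ be a standard Gaussian vector. Then $Pg(x)=\E u(x+\sqrt h\zeta)$ is smooth, and $\sqrt h\,\nabla Pg(x)=\E[\zeta\,u(x+\sqrt h\zeta)]$. The inequalities of Bessel and Jensen give $h\|\nabla Pg\|^2\le P(g^2)-(Pg)^2$. Integrating, we get
\[
h\,\E_\pi\|\nabla Pg\|^2\le\Var_\pi(g)-\Var_\pi(Pg).
\]
Assume $\osc(g)=1$, and put $v_n=\Var_\pi(P^ng)$. Applying \eqref{eq:wpi} to $P^{n+1}g$ gives $v_{n+1}\le\alpha(s)(v_n-v_{n+1})/h+s$. Equivalently, $v_{n+1}-s\le(1+h/\alpha(s))^{-1}(v_n-s)$. The claim follows because $h/\alpha(s)\le1$.
\end{proof}

The next lemma uses standard rejection sampling. Its proof is in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
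Let $f$ be $L$-smooth and $0<\eta<1/2$. A step of $P$ can be sampled exactly by a classical procedure that queries only $\nabla f$. If the current state has law at most $M\pi$, the procedure makes $\cO(\log^2(Md/\eta))$ queries except with probability $\eta$.
\end{lemma}

\subsection{Upper Bounds}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $0<\epsilon\le1/2$ and $s_0=\epsilon/(8M)$. For every known Lipschitz $\varphi:\R^d\to[0,1]$, the main task on $\mathcal C(d,L,\alpha,M)$ can be solved with $\tO(Ld\,\mathsf Q_\alpha(s_0))$ quantum queries, or with $\tO(Ld\,\mathsf R_\alpha(s_0))$ classical queries.
\end{theorem}

\begin{proof}
Put $n(s)=\lceil2h^{-1}\alpha(s)\ln(2/s)\rceil$ and $T=2n(s_0)$. Consider the values $s_j=2^js_0$ that are at most $1$. For $n\ge n(s_0)$, let $\gamma_n=2s_0$. For smaller $n$, let $\gamma_n=4s_j$, where $j$ is the largest index with $n<n(s_j)$. Lemma~\ref{lem:decay} gives $\Var_\pi(P^ng)\le\gamma_n\osc(g)^2$; for the last index $j$ this is trivial, since then $4s_j>1$. For $\beta\in\{1/2,1\}$,
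\begin{equation}\label{eq:sum}
\sum_{n=0}^T\gamma_n^\beta\le(T+1)(2s_0)^\beta+\sum_jn(s_j)(4s_j)^\beta
=\tO\Big(Ld\sup_{s_0\le s\le1}s^\beta\alpha(s)\Big).
\end{equation}
Let $g=d\rho/d\pi$, so that $\osc(g)\le M$. For $n\ge T$, reversibility bounds the bias by
\begin{equation}\label{eq:bias}
|\rho P^n\varphi-\E_\pi\varphi|=\big|\mathrm{Cov}_\pi(P^{T/2}g,P^{n-T/2}\varphi)\big|\le2Ms_0=\epsilon/4 .
\end{equation}

\emph{Quantum algorithm.} Consider the process that calls the sampler, takes $T$ steps of $P$, and outputs $\varphi$ of the final state. Cap the number of queries in each step as in Lemma~\ref{lem:step}, with $\eta=\epsilon^2/(64T)$. This changes the output by at most $\epsilon/8$ in $L^2$. The capped computation consists of boundedly many locally Lipschitz operations and comparisons with continuous random thresholds. Rounding it at sufficiently high precision changes the output by at most another $\epsilon/8$, at no cost in queries.

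A stage call of the rounded process takes $\tO(1)$ queries. Apply Theorem~\ref{thm:mean} with accuracy $\epsilon/2$, using Remarks~\ref{rem:approx} and~\ref{rem:chain}. By \eqref{eq:bias}, the total error is at most $\epsilon$. By \eqref{eq:sum}, the cost is
\[
\tO\Big(T+\frac{\sqrt M}\epsilon\sum_{n\le T}\sqrt{\gamma_n}\Big)=\tO\big(Ld\,\mathsf Q_\alpha(s_0)\big).
\]

\emph{Classical algorithm.} Discard $T$ steps, and let $A$ be the average of $\varphi$ over the next $T$. By reversibility, $|\mathrm{Cov}_\pi(\varphi,P^n\varphi)|\le\gamma_{\lfloor n/2\rfloor}$. The law of the trajectory is at most $M$ times the stationary one, so
\[
\E(A-\E_\pi\varphi)^2\le\frac{4M}T\sum_{n\le T}\gamma_n .
\]
The bias of $A$ is at most $\epsilon/4$. Averaging independent copies therefore solves the task in $\cO(T+M\epsilon^{-2}\sum_{n\le T}\gamma_n)$ steps. Lemma~\ref{lem:step} and \eqref{eq:sum} finish the proof.
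\end{proof}

\section{Lower Bounds for Gibbs Expectation}\label{sec:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal constant $C$ with the following property. Let $\alpha$ be any rate function, let $0<\epsilon\le1/C$, and put $\Lambda=\ln(\alpha(\epsilon)/\epsilon)$. There are $d\le C\Lambda$, $L\le C\Lambda^6$ and a known $L$-Lipschitz observable for which the main task on $\mathcal C(d,L,\alpha,2)$ requires $\mathsf Q_\alpha(C\epsilon)/C$ quantum queries. The same statement holds for classical queries with the bound $\mathsf R_\alpha(C\epsilon)/C$. The hard potentials have Lipschitz Hessians and are positive quadratics outside a ball.
\end{theorem}

We first prove lower bounds for a graph problem and then embed the graphs in $\R^d$.

\subsection{Layered Random Graphs}
Fix positive integers $\ell,N,k,r,D,S,b$ with $k\le N/10$, and a number $\kappa\le1/4$ whose inverse is an integer. The vertex set $V$ has layers $V_0,\dots,V_\ell$, where
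\[
|V_j|=rn_j,\qquad n_0=2\ell N/\kappa,\qquad n_1=\dots=n_\ell=2k/\kappa .
\]
For each color $a\in\{1,\dots,D\}$, independently choose a perfect matching $v\mapsto va$ of $V$. It is uniform among the matchings with exactly $2rk$ edges between each pair of consecutive layers and all other edges inside layers. Choose roots $v_1,\dots,v_S$ independently and uniformly in $V_0$. Call this random graph $G_{k,r}$.

A vertex of $V_j$ has \emph{height} $j$. Its \emph{mark} $m(v)$ is $1$ if $j>\ell/2$, and $0$ otherwise. The marked fraction is
\[
\mu_k=\frac{\lceil\ell/2\rceil}\ell\cdot\frac k{N+k},
\qquad\text{so}\qquad
\mu_{k+1}-\mu_k\ge\frac1{3N}\quad\text{when }k+1\le N/10 .
\]
Let $P_k(j,j')$ be the fraction of $V_j$ that one color matches into $V_{j'}$. This is a birth-and-death chain on $\{0,\dots,\ell\}$. It moves from $0$ to $1$ with probability $p_k=\kappa k/(\ell N)$, and every other move to an adjacent height has probability $\kappa$. Its holding probabilities are at least $1/2$.

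Each vertex receives an independent uniform \emph{name} $H(v)\in\{0,1\}^b$. The graph oracle answers two kinds of queries.
\begin{itemize}
\item A \emph{root query} $\omega$ returns $H(v_\omega)$.
\item An \emph{edge query} $(y,a)$ returns $(1,m(v),H(va))$ if $H^{-1}(y)=\{v\}$, and zero otherwise. We call $v$ its \emph{source}.
\end{itemize}
The graph problem is to distinguish $G_{k,r}$ from $G_{k+1,r}$.

\subsection{Reduction to a Forest}
We use the phase form of the oracle. The query register also holds a string $\zeta$, and a query multiplies the state by $(-1)^{\zeta\cdot\text{answer}}$. All measurements are deferred to the end.

Give each vertex a quantum \emph{cell} with basis $\{0,1\}^b\cup\{\bot\}$. A basis state of all the cells is a \emph{table}. Let $O$ apply the query with $H$ read from the table, where a blank cell contributes the answer $0^b$. Let $\ket+$ be the uniform superposition of all names, and $\ket{+_y}$ that of all names other than $y$. If all cells start in $\ket+$, then $O$ reproduces the experiment with random names.

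Let $J$ be the reflection that exchanges $\ket\bot$ and $\ket+$, and let $J_y$ exchange $\ket\bot$ and $\ket{+_y}$. Define $\widetilde O=J^{\otimes V}OJ^{\otimes V}$ on root queries, and $\widetilde O=J_y^{\otimes V}OJ_y^{\otimes V}$ on edge queries $(y,a)$. Since $J_y$ fixes $\ket y$, this unitary has a local description.
\begin{itemize}
\item A root query applies to the cell $v_\omega$ a unitary that depends only on $\zeta$.
\item An edge query does nothing unless exactly one cell $v$ contains $y$. In that case it multiplies by a sign determined by $\zeta$ and $m(v)$. It also applies to the cell $va$ a unitary that depends only on $(y,\zeta)$ and commutes with $\ket y\langle y|$.
\end{itemize}
The \emph{table version} of an algorithm starts from the blank table and uses $\widetilde O$. The local description makes sense on graphs of any size, including infinite ones, while $b$ stays fixed.

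Let $G_{k,\infty}$ consist of $S$ disjoint rooted $D$-regular trees, with one edge of each color at every vertex. The roots have height $0$. The heights of the children of a vertex of height $j$ are drawn independently from $P_k(j,\cdot)$. Marks are defined as before.

\begin{lemma}\label{lem:forest}
Consider a quantum algorithm with $q$ queries. Its acceptance probability on $G_{k,r}$ differs from that of its table version on $G_{k,\infty}$ by at most $C(q|V|2^{-b/2}+q^8/r)$.
\end{lemma}

\begin{proof}
Conjugating every query by $J^{\otimes V}$, and starting from the blank table, reproduces the original experiment exactly. Since $\|J-J_y\|\le4\cdot2^{-b/2}$, passing to $\widetilde O$ changes the acceptance probability by at most $Cq|V|2^{-b/2}$. Let $a(r)$ be the acceptance probability of the table version on $G_{k,r}$. It lies in $[0,1]$ for every $r$, even when $|V|>2^b$. It remains to compare $a(r)$ with $a(\infty)$.

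Expand the final state over histories. For each query, a history specifies the basis value of the query register and the new content of the affected cell, taken to be $\bot$ if there is none. Its contribution is a scalar times a vector of the algorithm's registers times a table. The vector depends only on the history. The scalar and the table are computed by a deterministic exploration with at most $q$ \emph{moves}, each of which visits a root or a neighbor of a visited vertex. This exploration uses only marks and coincidences among visited vertices.

The acceptance probability is a finite sum over pairs of histories with equal final tables. Each term is thus a function, independent of the graph, of the transcript of a deterministic exploration with at most $2q$ moves. Here a transcript records heights and coincidences. So $a(r)$ is a fixed linear combination of probabilities of transcripts.

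Let $r>2q$, and condition on a partial transcript. By symmetry, an unexplored edge from $V_j$ leads into an allowed layer $V_{j'}$ with probability
\begin{equation}\label{eq:lazy}
\frac{rn_jP_k(j,j')-i_1}{rn_j-i_2}.
\end{equation}
Its end point is then a new vertex with probability $(rn_{j'}-i_3)/(rn_{j'}-i_4)$. It is any given eligible old vertex with probability $1/(rn_{j'}-i_4)$. The integers $0\le i_1,\dots,i_4\le2q$ are determined by the transcript. A fresh root is uniform in $V_0$. As $r\to\infty$, these probabilities tend to those of $G_{k,\infty}$.

Put $x=1/r$ and
\[
Z(x)=\prod_{n\in\{n_0,n_1\}}\prod_{i=1}^{2q}(1-ix/n)^{4q}.
\]
By the formulas above, $Z(1/r)a(r)=A(1/r)$ for a real polynomial $A$ of degree at most $20q^2$, and $A(0)=a(\infty)$. Let $r_0=1600q^4$. On $[0,1/r_0]$, every point is within $r_0^{-2}$ of a point $1/r$ at which $|A|\le1$. In the supremum norm on this interval, therefore, $\|A\|\le1+r_0^{-2}\|A'\|$. Markov's inequality for polynomials gives $\|A'\|\le2r_0(20q^2)^2\|A\|$. Hence $\|A\|\le2$ and $\|A'\|\le Cq^8$. Also $0\le1-Z(x)\le32q^3x$ there. Thus $|a(r)-a(\infty)|\le Cq^8/r$ for $r\ge r_0$. For smaller $r$ the claim is trivial.
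\end{proof}

\subsection{A Delayed Adversary Argument}

\begin{lemma}\label{lem:adv}
Let $\tau\ge1$, $\kappa=1/4$, $\ell=\lceil10\sqrt{\tau\ln(\tau N)}\rceil$ and $k+1\le N/10$. Suppose that the acceptance probabilities of the table version of a $q$-query algorithm on $G_{k,\infty}$ and $G_{k+1,\infty}$ differ by at least $0.2$. Then $q\ge\tau\sqrt{Nk}/200$.
\end{lemma}

\begin{proof}
Only the finitely many vertices of depth at most $q$ matter. Write $P=P_k$ and $\Delta=p_{k+1}-p_k=1/(4\ell N)$. The chains $P_k$ and $P_{k+1}$ differ only at height $0$.

\emph{Coupling.} We couple the height fields $X$ of $G_{k,\infty}$ and $X'$ of $G_{k+1,\infty}$ so that $X\le X'$. Given the pair $(x,x')$ at a vertex, the pairs at its children are drawn independently as follows.
\begin{itemize}
\item If $x=x'>0$, both heights make the same move.
\item If $x=x'=0$, the child receives $(1,1)$ with probability $p_k$, $(0,1)$ with probability $\Delta$, and $(0,0)$ otherwise.
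\item If $x<x'$, the heights move independently, with one correction when $x'=x+1$. In that case, remove mass $P(x,x+1)P(x+1,x)$ from each of $(x+1,x)$ and $(x,x+1)$, and add it to each of $(x,x)$ and $(x+1,x+1)$.
\end{itemize}
The correction is possible because the holding probabilities are at least $1/2$, and it preserves both marginals. In the third case, every outcome $(y,y')$ with $y\ne y'$ has probability at most $P(x,y)P(x',y')$.

The joint law factors over edges, and each marginal transition depends only on its own height. Thus, given the whole field $X$, the field $X'$ is generated from the roots using the one-edge conditional laws. The same holds with $X$ and $X'$ exchanged.

\emph{Disagreement is rare from both sides.} Let $E_v$ be the event $X_v\ne X'_v$. On this event, consider the maximal run of disagreeing vertices that ends at $v$, on the path from the root. The run starts with a transition $(0,0)\to(0,1)$, which has probability at most $\Delta/(1-p_k)\le2\Delta$ given $X$. Throughout the run, $X'\ge1$. Let $Q$ be the restriction of $P$ to $\{1,\dots,\ell\}$. Then
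\begin{equation}\label{eq:run}
\Pr[E_v,\ \text{the run has length }t,\ X'_v=j\mid X]\le2\Delta\,Q^{t-1}(1,j).
\end{equation}
The matrix $Q$ is symmetric. Its rows sum to $1$, except the first, which sums to $3/4$. Hence $\sum_{t\ge1}Q^{t-1}(1,j)=4$ for every $j$.

Given $X'$ instead, the run must start at the last transition $0\to1$ of $X'$ on the path. At that edge, $X$ stays at $0$ with conditional probability $\Delta/p_{k+1}$. We conclude that
\begin{equation}\label{eq:two}
\Pr[E_v\mid X]\le8\ell\Delta=\frac2N,\qquad \Pr[E_v\mid X']\le\frac1{k+1}.
\end{equation}

\emph{Disagreement becomes visible slowly.} Let $Z_v$ count the disagreeing vertices on the path from the root to $v$, including $v$. Put $\chi(v)=\max\{0,1-Z_v/\tau\}$. Let $F_v$ be the event that the two marks at $v$ differ and $\chi(v)>0$. On $F_v$, the height $X'$ climbs from $1$ to above $\ell/2$ in a run shorter than $\tau$. Until it passes $\ell/2$, the walk $Q$ is a symmetric walk with steps of size at most one, killed at $0$. It must rise by at least $\ell/4$. By \eqref{eq:run} and the maximal form of Azuma's inequality,
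\begin{equation}\label{eq:fast}
\Pr[F_v\mid X]\le2\Delta\tau\,e^{-\ell^2/(32\tau)}\le(\tau N)^{-2}.
\end{equation}

\emph{Progress.} Let $\widehat\chi$ multiply a table by the minimum of $\chi$ over its nonblank cells, and multiply the blank table by $1$. Let $\Psi_t$ and $\Psi'_t$ be the states of the two executions just before query $t+1$, or at the end if $t=q$. They are functions of $X$ and of $X'$, respectively. Define
\[
\Phi_t=\E\langle\Psi_t,\widehat\chi\,\Psi'_t\rangle .
\]
Then $\Phi_0=1$. The algorithm's own operations, including its final measurement, commute with $\widehat\chi$. If $a$ and $a'$ are the two acceptance probabilities, the Cauchy--Schwarz inequality gives
\[
|\Phi_q|\le\sqrt{aa'}+\sqrt{(1-a)(1-a')}\le\sqrt{1-(a-a')^2}\le0.98 .
\]

The two query operators satisfy $\widetilde O'=\widetilde O\Sigma$. Here $\Sigma$ is a diagonal sign matrix, equal to $1$ except on edge queries whose source has different marks in the two fields. One query changes $\Phi_t$ by the expected matrix element of
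\[
\widetilde O^\dagger\widehat\chi\,\widetilde O'-\widehat\chi
=(\widetilde O^\dagger\widehat\chi\,\widetilde O-\widehat\chi)\Sigma+\widehat\chi(\Sigma-I).
\]
Let $\Pi_{v,c}$ project on edge queries with source $v$ and color $c$. These projections are mutually orthogonal and commute with $\widetilde O$, $\Sigma$ and $\widehat\chi$. Outside their ranges the displayed operator vanishes, because roots have $\chi=1$.

On the range of $\Pi_{v,c}$ the cell $v$ is nonblank, so the second term has norm at most $2\cdot\mathbf 1_{F_v}$. For the first term, define $\widehat\chi_0$ like $\widehat\chi$ but ignoring the cell $vc$. On this range it commutes with $\widetilde O$, and
\[
0\preceq\widehat\chi_0-\widehat\chi\preceq(\chi(v)-\chi(vc))_+\,I\preceq\tau^{-1}\mathbf 1_{E_{vc}}\,I .
\]
So the first term has norm at most $\tau^{-1}\mathbf 1_{E_{vc}}$. It follows that
\[
|\Phi_{t+1}-\Phi_t|\le\E\sum_{v,c}\Big(\frac{\mathbf 1_{E_{vc}}}\tau+2\cdot\mathbf 1_{F_v}\Big)\|\Pi_{v,c}\Psi_t\|\,\|\Pi_{v,c}\Psi'_t\| .
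\]
Apply Cauchy--Schwarz to each of the two sums. Condition on $X$ in the factor containing $\Psi_t$, and on $X'$ in the factor containing $\Psi'_t$. By \eqref{eq:two} and \eqref{eq:fast},
\[
|\Phi_{t+1}-\Phi_t|\le\frac1\tau\sqrt{\frac2{N(k+1)}}+\frac2{\tau N}\le\frac4{\tau\sqrt{Nk}} .
\]
The total change is at least $0.02$, which proves the lemma.
\end{proof}

\subsection{From Graphs to Potentials}
For $G:V\to\R$, let $\bar G$ replace $G$ on each layer by its average there, and put $\mathcal E_V(G)=\avg_{v,a}(G(v)-G(va))^2$. Call a named graph \emph{good} if its names are distinct, no vertex occurs more than $1.5S/|V_0|$ times as a root, and
\begin{equation}\label{eq:expand}
\avg_v(G-\bar G)^2\le2\,\mathcal E_V(G)\qquad\text{for all }G .
\end{equation}
The next lemma is proved in Appendix~\ref{app:embed}.

\begin{lemma}\label{lem:embed}
If $D\ge32\ln(200|V|)$, $2^b\ge200|V|^2$ and $S$ is large enough, then $G_{k,r}$ is good with probability at least $0.98$. Every good graph defines a potential $f$ and a $2$-warm sampler on $\R^d$, where $d=\cO(b)$ depends only on $b$, with the following properties.
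\begin{enumerate}
\item[(i)] $\|\nabla^2f\|\le Cd^4$ and $\|\nabla^3f\|\le Cd^6$, and $f(x)=100d^2\|x\|^2$ for $\|x\|\ge2$.
\item[(ii)] A query to $f$, $\nabla f$ or the sampler can be simulated with $\cO(D)$ graph queries, by a procedure that does not depend on $k$.
\item[(iii)] The observable $\varphi(x)=\min\{1,\max\{0,x_d/2+1/4\}\}$ satisfies $|\E_\pi\varphi-1/4-\mu_k/2|\le3/|V|$.
\item[(iv)] For a universal $C_0\ge1$, and with $\mathcal E(g)=\E_\pi\|\nabla g\|^2$,
\[
\Var_\pi(g)\le C_0\,\mathcal E(g)+C_0\min\Big\{\frac kN\osc(g)^2,\ \frac{\ell^2}\kappa\mathcal E(g)\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $s\in[C\epsilon,1]$ attaining at least half of the relevant supremum. Put
\[
N=\Big\lfloor\frac1{15\epsilon}\Big\rfloor,\qquad k=\Big\lfloor\frac{sN}{20C_0}\Big\rfloor,\qquad \tau=\lceil\Lambda\,\alpha(s)\rceil .
\]
For large $C$, we have $k\ge1$, $k=\Theta(sN)$ and $k+1\le sN/(10C_0)$. In the quantum case, take $\kappa$ and $\ell$ from Lemma~\ref{lem:adv}. In the classical case, take $\ell=1$ and $\kappa=1/(4\tau)$. In both cases $\tau\le\ell^2/\kappa=\cO(\tau\Lambda)$.

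Let $q_0=\tau N^2$, and let $r$ be a large constant times $q_0^8$. Both $G_{k,r}$ and $G_{k+1,r}$ then have $e^{\cO(\Lambda)}$ vertices. Choose common values $D,b=\cO(\Lambda)$ and $S$ so that Lemma~\ref{lem:embed} applies to both graphs, and so that the error in Lemma~\ref{lem:forest} is at most $0.04$ for $q\le q_0$.

\emph{The instances lie in the class.} Replace $f(x)$ by $f(\sqrt Kx)$, where
\[
K=\frac{2C_0\ell^2}{\kappa\,\alpha(s)}=\cO(\Lambda^2),
\]
and rescale the sampler and the observable accordingly. This divides the coefficients of $\mathcal E(g)$ in (iv) by $K$. For good graphs of either type, we obtain
\[
\Var_\pi(g)\le\mathcal E(g)+s\,\osc(g)^2
\qquad\text{and}\qquad
\Var_\pi(g)\le\alpha(s)\,\mathcal E(g).
\]
The first inequality gives \eqref{eq:wpi} at every parameter at least $s$, since $\alpha\ge1$. The second gives it at every smaller parameter, since $\alpha$ is nonincreasing. By (i), we may take $L=CKd^4=\cO(\Lambda^6)$.

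\emph{An estimator solves the graph problem.} By (iii), the possible values of $\E_\pi\varphi$ for the two types lie in intervals at distance at least $1/(7N)>2\epsilon$. An estimator with $q'$ queries therefore gives a graph algorithm with $q=\cO(\Lambda q')$ queries. It identifies either type with probability at least $0.98\cdot2/3>0.65$. We may assume $q\le q_0$, since otherwise both bounds already hold.

In the quantum case, Lemmas~\ref{lem:forest} and~\ref{lem:adv} give $q\ge\tau\sqrt{Nk}/200$. Hence $q'=\Omega(\sqrt s\,\alpha(s)/\epsilon)$.

In the classical case, reveal the height of each vertex whose name is returned. Except with probability $\cO((q+|V|)|V|2^{-b})$, the names are distinct and the algorithm never guesses a valid name that it has not received. By \eqref{eq:lazy} and the formulas after it, its exploration is within total variation distance $\cO(q^2/r)$ of the same exploration on the forest. These errors total at most $0.04$ if the constants in $r$ and $b$ are large.

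On the forest, each query reveals at most one new transition of the height chain. Its relative entropy between the two types is at most
\[
\frac{(p_{k+1}-p_k)^2}{p_k(1-p_k)}\le\frac1{2\tau Nk}.
\]
The chain rule and Pinsker's inequality give $q=\Omega(\tau Nk)$. Hence $q'=\Omega(s\,\alpha(s)/\epsilon^2)$.
\end{proof}

\section{Heavy-Tailed Rates and Unbiased Estimation}\label{sec:heavy}

For $\nu>0$, put $p_\nu=\max\{1,1/2+2/\nu\}$. In this section, constants and polynomials may depend on $\nu$, and observables are $L$-Lipschitz with values in $[0,1]$.

\begin{corollary}\label{cor:poly}
Consider the exponents $p$ for which the main task on all classes $\mathcal C(d,L,s^{-2/\nu},2)$ can be solved with $\mathrm{poly}(d,L)\,\tO(\epsilon^{-p})$ queries. The least such exponent is $p_\nu$ for quantum algorithms and $\max\{2,1+2/\nu\}$ for classical algorithms. The first is half of the second if and only if $\nu\ge4$.
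\end{corollary}

\begin{proof}
For this rate, $\mathsf Q_\alpha(\epsilon)=\epsilon^{-p_\nu}$ and $\mathsf R_\alpha(\epsilon)=\epsilon^{-\max\{2,1+2/\nu\}}$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}. In the latter, $d$ and $L$ are polylogarithmic in $1/\epsilon$.
\end{proof}

\begin{corollary}\label{cor:unbiased}
Let $A\ge1$. If $\nu>4/3$, there is an unbiased quantum estimator of $\E_\pi\varphi$ on $\mathcal C(d,L,As^{-2/\nu},M)$ with variance at most $\epsilon^2$ and expected query cost $\tO(LdA(M/\epsilon)^{p_\nu})$.

If $\nu<4/3$, no unbiased quantum estimator on the classes $\mathcal C(d,L,s^{-2/\nu},2)$ has both variance and expected cost bounded by $\mathrm{poly}(d,L)$. If $\nu<2$, no classical one does.
\end{corollary}

\begin{proof}
We use the randomized debiasing of \cite{McL,RG}, in the form given in \cite{LL}. Since $p_\nu<2$, we can choose $1/2<\beta<1/p_\nu$. Taking medians in Theorem~\ref{thm:upper} and clipping to $[0,1]$ gives estimators $\hat\mu_j$ with root mean squared error at most $\epsilon2^{-\beta j}$. Draw $j\ge1$ with probability $2^{-j}$, and return $\hat\mu_0+2^j(\hat\mu_j-\hat\mu_{j-1})$.

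The expectation is an absolutely convergent series that telescopes to $\E_\pi\varphi$. The variance is $\cO(\epsilon^2\sum_j2^{(1-2\beta)j})=\cO(\epsilon^2)$. The expected cost is the claimed bound times $\sum_j\mathrm{poly}(j)2^{(\beta p_\nu-1)j}=\cO(1)$. Rescaling $\epsilon$ proves the first statement.

Conversely, average independent copies of an estimator with polynomial variance and expected cost, and stop at a constant times the expected total cost. This solves the main task with $\mathrm{poly}(d,L)\epsilon^{-2}$ queries. That contradicts Corollary~\ref{cor:poly} whenever the optimal exponent exceeds $2$.
\end{proof}

\begin{remark}[No sampler is needed for a fixed potential]
Smoothness gives $f(x)\le f(0)+\langle\nabla f(0),x\rangle+L\|x\|^2/2$. So the Gaussian $\mathcal N(-\nabla f(0)/L,I/L)$ is $M$-warm for a finite $M$, which may be exponential in $d$. If constants may depend on $f$, then every smooth potential with rate $\cO(s^{-1/2})$ has an unbiased estimator of cost $\tO(\epsilon^{-1})$.

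This covers all smooth dissipative potentials, since they satisfy a Poincar\'e inequality \cite{BBCG}. Without Hessian smoothness, the bound of \cite{LL} for them is $\tO(\epsilon^{-3/2})$. It also covers bounded perturbations with Lipschitz gradient of the Student-$t$ potential with $\nu\ge4$, whether isotropic or not. Such a perturbation changes a polynomial rate only by a constant factor.
\end{remark}

\section{Summary and Discussion}\label{sec:summary}

Given a classical warm start, the weak Poincar\'e rate determines the worst-case query complexity of Gibbs expectation, in the sense of Theorems~\ref{thm:upper} and~\ref{thm:lower}. At each scale $s$, a quantum computer reduces the number of trials from $s/\epsilon^2$ to $\sqrt s/\epsilon$, while the factor $\alpha(s)$ remains.

For a constant rate $\alpha\equiv A$, the lower bound is $\Omega(A/\epsilon)$. The hard potentials are dissipative and have Lipschitz gradients and Hessians, as in \cite{LL}. The square-root dependence on $A$ that is available from a coherent warm start \cite{LDCL} is thus unavailable from a classical one.

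\head{Dependence on the dimension}
The upper bounds are linear in $d$, apart from logarithms and any dependence through $L$, $\alpha$ and $M$. The lower bounds use a dimension that grows logarithmically. They do not exclude better exponents of $\epsilon$ in fixed dimension.

\head{Limitations and future directions}
We count queries only. The walk of Section~\ref{sec:mean} stores a whole trajectory and addresses it in superposition, and we have not optimized its memory or gate cost. The Gibbs results assume bounded observables and known bounds on $\alpha$ and $M$. Removing these assumptions is a natural next step.

\appendix

\section{Implementation of a Proximal Step}\label{app:step}

The proof of Lemma~\ref{lem:step} combines the rejection sampler of \cite{LST,CCSW} with Poisson thinning \cite{BPR}. See \cite{CCDR} for related samplers that use only gradients.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
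Integrating the smoothness bound $e^{-f(x)-\langle\nabla f(x),u\rangle}\le e^{L\|u\|^2/2}e^{-f(x+u)}$ gives $\E_\pi e^{-\langle\nabla f,u\rangle}\le e^{L\|u\|^2/2}$. Hence $\E_\pi\|\nabla f\|^2\le Ld$. The intermediate point $y$ therefore satisfies
\[
\E\|\nabla f(y)\|^2\le2MLd+2L^2hd\le3MLd .
\]
Let $F(x)=f(x)+\|x-y\|^2/2h$. Iterate $z_{i+1}=y-h\nabla f(z_i)$ from $z_0=y$. Since $\nabla F(z_i)=(z_i-z_{i+1})/h$ and $hL\le1/2$, we have $\|\nabla F(z_i)\|\le2^{-i}\|\nabla f(y)\|$. Stop after a fixed number $\cO(\log(Md/\eta))$ of iterations, at a point $z$. Then $g=\nabla F(z)$ satisfies $\|g\|^2\le L$, except with probability $\eta/2$.

Put $1/h'=1/h-L\ge Ld$. For every $u$,
\[
F(z+u)=F(z)+\langle g,u\rangle+\frac{\|u\|^2}{2h'}+\int_0^1\delta_u(t)\,dt,
\]
where
\[
\delta_u(t)=\langle\nabla f(z+tu)-\nabla f(z),u\rangle+Lt\|u\|^2\in[0,2Lt\|u\|^2].
\]
Propose $u\sim\mathcal N(-h'g,h'I)$, and draw a unit-rate Poisson process on $[0,1]\times[0,2L\|u\|^2]$. Accept $z+u$ if no point lies below the graph of $\delta_u$, and otherwise try again. Each point costs one query. The acceptance probability is $\exp(-\int\delta_u)$, so the output has exactly the required law, for any $z$.

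If $\|g\|^2\le L$, then $\E\int\delta_u\le L\,\E\|u\|^2\le2$. By Jensen's inequality, each trial succeeds with probability at least $e^{-2}$. The mean number of points is at most $4+4\|\zeta\|^2/d$, where $\zeta$ is the standard Gaussian vector in the proposal. So the number of points has an exponential tail with universal constants. Except with probability $\eta/2$, there are $\cO(\log(1/\eta))$ trials, each with $\cO(\log(1/\eta))$ points.
\end{proof}

\section{Technical Details for Section~\ref{sec:lower}}\label{app:embed}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
\emph{Good graphs.} Two names coincide with probability at most $1/200$. By the law of large numbers, the condition on the roots fails with probability at most $1/200$ for large $S$.

Let $\mathcal L_{j,a}$ be the Laplacian of the edges of color $a$ inside $V_j$, restricted to vectors with zero sum. These matrices are independent over $a$ and lie between $0$ and $2I$. By symmetry, $\E\mathcal L_{j,a}$ is a scalar matrix. The scalar is at least $1/2$, because at least half of $V_j$ is matched internally.

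We use the matrix Chernoff bound \cite{Tro}. Suppose that independent $n\times n$ matrices lie between $0$ and $RI$, and that their expected sum has least eigenvalue $\lambda$. Then their sum has least eigenvalue at least $\lambda/2$, except with probability $ne^{-\lambda/(8R)}$. Thus $\sum_a\mathcal L_{j,a}\succeq(D/4)I$ for all $j$, except with probability $|V|e^{-D/32}\le1/200$. This implies \eqref{eq:expand}.

\emph{Construction.} Choose $d=\cO(b)$ with $d\ge b$, and unit vectors $u_y\in\R^{d-1}$ indexed by the names, such that $|\langle u_y,u_{y'}\rangle|\le1/100$ for $y\ne y'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Place the vertex $v$ at $z_v=(u_{H(v)},m(v))$.

Let $\lambda_v$ be the law of $(1-t)z_v+tz_{va}$, for uniform $t\in[0,1]$ and a uniform color $a$. Let $\lambda_*$ be the uniform law on the segment from $0$ to $z_{v_1}$, and put $\lambda=\lambda_*+\sum_v\lambda_v$. With $n=d^2$, define
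\[
B(x)=(1-100\|x\|^2)_+^n,\qquad \Gamma(x)=e^{-100n\|x\|^2},\qquad e^{-f}=\Gamma+B*\lambda .
\]
Write $\hat B$ and $\hat\Gamma$ for the normalized densities.

With $w=100\|x\|^2$, we have $\Gamma\ge B\ge(1-nw^2)\Gamma$. The second inequality follows from $(1-w)e^w\ge1-w^2$ on $[0,1]$ and Bernoulli's inequality. Under $\hat\Gamma$, the mean of $nw^2$ is $d(d+2)/(4n)\le1/2$. Therefore $Z=\int\Gamma/\int B$ lies in $[1,2]$, and $\hat B\le2\hat\Gamma$. Moreover,
\begin{equation}\label{eq:mix}
\pi=\frac{Z\hat\Gamma+\hat B*\lambda_*+\sum_v\hat B*\lambda_v}{|V|+1+Z}.
\end{equation}
The sampler draws $\omega$ uniformly and then draws from $\hat B*\lambda_{v_\omega}$. It gives each component weight at most $1.5/|V_0|$. Since $|V|+3\le1.1|V_0|+3\le\frac43|V_0|$, it is $2$-warm.

\emph{Proof of (i).} The function $B*\lambda$ is supported in $\|x\|<2$. Let $\theta=e^{-401}$. For $1\le j\le3$,
\[
\|\nabla^jB(x)\|\le Cn^j(1-100\|x\|^2)_+^{n-3}\le Cn^j\theta^{-3}\big(B(x)+\theta^n\big).
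\]
The second step follows by comparing $1-100\|x\|^2$ with $\theta$. The mass of $\lambda$ is $|V|+1\le e^n$. On $\|x\|\le2$ we have $e^n\theta^n\le\Gamma(x)$ and $\|\nabla^j\Gamma\|\le Cn^j\Gamma$. Hence $\|\nabla^je^{-f}\|\le Cn^je^{-f}$ on this ball, which gives $\|\nabla^jf\|\le Cn^j$ there. Outside the ball, $e^{-f}=\Gamma$.

\emph{Proof of (ii).} Write $x=(\bar x,x_d)$. A graph edge affects $f$ near $x$ only if its segment is within distance $1/10$ of $x$. In that case $\|\bar x\|\le1.1$, and the name $y$ of one of its end points satisfies
\[
\langle\bar x,u_y\rangle\ge\tfrac12-\tfrac1{200}-\tfrac1{10}>\tfrac13 .
\]
If $j$ names have inner product above $1/3$, summing their vectors gives $j/3\le1.1\sqrt{j+j^2/100}$. So $j\le12$.

The simulator lists these names without any query. It queries each with all $D$ colors, and queries each returned name once to learn its mark. One root query locates $\lambda_*$, since $v_1$ is unmarked. These answers determine $f$ near $x$, and a second pass erases them. A sampler query likewise needs only $\cO(1)$ graph queries.

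\emph{Proof of (iii).} The observable is affine on the support of $\hat B*\lambda$, and $\hat B$ has mean zero. Since every color is a matching,
\[
\sum_v\int\varphi\,d(\hat B*\lambda_v)=|V|\Big(\frac14+\frac{\mu_k}2\Big).
\]
The other two components of \eqref{eq:mix} have total weight at most $3/|V|$.

\emph{Proof of (iv).} Both $\hat B$ and $\hat\Gamma$ are $200n$-strongly log-concave. By \cite{BL}, their Poincar\'e constants are at most $1/(200n)\le1$. Put
\[
\tilde g=g*\hat B,\qquad e=\|\nabla g\|^2*\hat B,\qquad G(v)=\tilde g(z_v).
\]
Then $\int(g(z+x)-\tilde g(z))^2\hat B(x)\,dx\le e(z)$ and $\|\nabla\tilde g\|^2\le e$. Every segment has length less than $3$. So the squared oscillation of $\tilde g$ on a segment is at most $9$ times the average of $e$ on it. It follows that $\mathcal E_V(G)\le C\mathcal E(g)$, and that for every constant $c$,
\[
\int(g-c)^2\,d(\hat B*\lambda_v)\le30\int e\,d\lambda_v+3(G(v)-c)^2 .
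\]
The same bound holds for $\lambda_*$, with $v=v_1$. Since $\hat B\le2\hat\Gamma$, we also have $\int(g-\tilde g(0))^2\hat\Gamma\le3\Var_{\hat\Gamma}(g)$. Hence
\[
\int(g-c)^2\hat\Gamma\le9\int\|\nabla g\|^2\hat\Gamma+27\int e\,d\lambda_*+3(G(v_1)-c)^2 .
\]
Take $c=\avg G$, and sum these bounds with the weights in \eqref{eq:mix}. This gives
\[
\Var_\pi(g)\le C\mathcal E(g)+C\Var_V(G),
\]
where $\Var_V$ refers to the uniform law on $V$.

Now $\Var_V(G)=\avg(G-\bar G)^2+\Var_V(\bar G)$, and \eqref{eq:expand} bounds the first term by $2\mathcal E_V(G)$. It also gives
\[
\mathcal E_V(\bar G)\le2\mathcal E_V(G)+8\avg(G-\bar G)^2\le18\,\mathcal E_V(G).
\]
Let $\bar G_j$ be the value of $\bar G$ on $V_j$. Counting vertices and edges gives
\[
\Var_V(\bar G)\le\frac{2rk}{\kappa|V|}\sum_{j=1}^\ell(\bar G_j-\bar G_0)^2,
\qquad
\mathcal E_V(\bar G)=\frac{4rk}{|V|}\sum_{j=1}^\ell(\bar G_j-\bar G_{j-1})^2 .
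\]
The right side of the first formula is at most $(k/N)\osc(g)^2$. By the Cauchy--Schwarz inequality, it is also at most $(\ell^2/\kappa)\mathcal E_V(\bar G)$. This proves (iv).
\end{proof}

\end{document}
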